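# How many Langevin steps can a neural network replace? The sharp trade-off between size and drift layers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Langevin Monte Carlo, and the ResNet-like networks modelled on it, evaluate the drift of the target many times in sequence. We determine how far training can shorten this sequence. Consider smooth, strongly log-concave targets on $\mathbb R^d$ of fixed condition number, and ReLU networks that contain $R$ layers of exact drift evaluations. The weights may depend on the target in any way. We prove that the smallest size which guarantees Wasserstein-2 error $\varepsilon$ is
$$\exp\Big(\widetilde\Theta\big((d/\varepsilon^2)^{1/(2R+3)}\big)\Big)$$
for a range of $\varepsilon$ that includes constant accuracy. In total variation the exponent is $1/(2R+2)$. The lower bound holds for all algorithms with advice, and for condition numbers arbitrarily close to one. In particular, networks of polynomial size need $\Omega(\log d/\log\log d)$ drift layers, however they are trained.

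## 1 Introduction and scope

Miranda, Schütte, Sommer and Eigel [1] sample from $\mu_V\propto e^{-V}$ with a ResNet-like network. Each block imitates one step of Langevin Monte Carlo (LMC) and contains an approximation of the drift $-\nabla V$, whose existence is assumed. At fixed condition number their bound requires $\widetilde O(d/\varepsilon^2)$ blocks. They end by proposing to lower the complexity by letting one network learn several steps.

We answer the quantitative question behind this proposal: *if the drift may be applied only $R$ times in series, how large must the learned part be?* The case $R=0$ is a pure surrogate, which never calls the target after training. LMC lies at the other extreme, with large $R$ and nothing learned.

### 1.1 Related work

**Deep neural networks.** Results that avoid the curse of dimensionality by emulating an Euler scheme, such as [1, 2], use the drift as a black box. Our model makes this explicit. For learning the target from data, Baliga [3] proved that constant accuracy takes $\exp(\Theta(d^{1/3}\log d))$ samples in $\mathcal W_2$ and $\exp(\Theta(d^{1/2}\log d))$ samples in total variation. Our exponents for $R=0$ agree with these, and we do not claim them as new. We know of no earlier result that determines the exponent for any $R\ge1$.

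**Sampling and Langevin Monte Carlo.** Picard iteration parallelizes Langevin dynamics [4, 5]. At fixed condition number, $O(\log d)$ rounds of polynomially many queries suffice [6]. Dogariu [7] proved that, without training, constant total variation error requires $\Omega(\log d)$ rounds even with $\exp(d^{1-\delta})$ queries per round. His hard targets are described by polynomially many parameters, which a trained network can store. Zhou and Suzuki [8] proved a lower bound of $\exp(\Omega(\log^{1/3}d))$ on the total number of queries. It allows a warm start, but not general information about the target.

### 1.2 Methodology

We use the class of [1], normalized by a dilation and a translation.

**Assumption 1.1.** The potential $V\colon\mathbb R^d\to\mathbb R$ is $1$-strongly convex, $\nabla V$ is $\kappa$-Lipschitz, and $\nabla V(0)=0$. We write $V\in\mathcal V_{d,\kappa}$.

For the upper bound we split the task at a noise level $t$, as in the proximal sampler [9]. The learned part generates $\mu_V*\mathcal N(0,tI)$ with a polynomial map of degree about $1/t$. This map approximates the heat flow transport of Kim and Milman [10]. Higher derivatives of that transport were studied in [11], with constants depending on $d$. We bound them in a tensor norm for which the constants are dimension-free. The drift layers then remove the noise by Picard iteration, as in [4, 5]. The error starts at $t^{3/2}\sqrt d$, and each layer gains a factor of order $t$.

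For the lower bound we use a chain of gates that opens by one link per round, in the tradition of [12, 7]. Gates driven by Gaussian fields appear in [8]. Our hidden directions vary with a block of coordinates whose marginal is nearly Gaussian, so that each new sample meets a new chain. Convexity allows this when successive links shrink by a factor of about $1/\log(\text{size})$, which matches the upper bound. We remove the dependence of the weights on $V$ by guessing them and running the sampler many times. This is the multi-instance method from cryptography, see [13].

### 1.3 Contribution

- We construct networks with $R$ drift layers, size $\exp(\widetilde O(1/t))$ and Wasserstein error of order $\sqrt{td}\,(\kappa t)^{R+1}$ (Theorem 4.2). No approximability of the drift is assumed.
- We prove a matching lower bound for arbitrary algorithms that have advice and exact queries (Theorem 5.1).

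### 1.4 Main result

Fix $\kappa>1$. Let $S_{\mathcal W}(d,R,\varepsilon)$ be the least integer $S$ with the following property. For every $V\in\mathcal V_{d,\kappa}$, some network with $R$ drift layers and size at most $S$ (Definition 3.1) has an output law within $\varepsilon$ of $\mu_V$ in $\mathcal W_2$. Define $S_{\rm TV}(d,R)$ in the same way for total variation error $1/4$.

**Theorem 1.2 (Size versus drift layers).** *Let $d\ge d_0(\kappa)$, let $0\le R\le\log d$ be an integer, and let $d^{-1/(4R+4)}\le\varepsilon\le\sqrt d$. Then*
$$(\log d)^{-9}\Big(\frac d{\varepsilon^2}\Big)^{\frac1{2R+3}}\le\log S_{\mathcal W}(d,R,\varepsilon)\le(\log d)^{4}\Big(\frac d{\varepsilon^2}\Big)^{\frac1{2R+3}}$$
*and*
$$(\log d)^{-9}\,d^{\frac1{2R+2}}\le\log S_{\rm TV}(d,R)\le(\log d)^{4}\,d^{\frac1{2R+2}}.$$

At constant Wasserstein accuracy, the logarithm of the optimal size is therefore $d^{1/3},d^{1/5},d^{1/7},\dots$ for $R=0,1,2,\dots$, up to logarithmic factors.

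**Corollary 1.3.** *Let $R_{\min}(S)$ be the least $R$ with $S_{\mathcal W}(d,R,1)\le S$.*

1. *If $0<a<1$ and $1/a$ is not an odd integer, then $R_{\min}(\exp(d^a))=\lceil(1/a-3)/2\rceil$ for large $d$.*
2. *If $a>4$, then $R_{\min}(\exp((\log d)^a))=\Theta(\log d/\log\log d)$. The lower bound applies in particular to polynomial size.*

### 1.5 Structure of the paper

Sections 2 and 3 fix the notation and the architecture. Section 4 contains the upper bound and Section 5 the lower bound. Section 6 discusses what remains open. The proofs are in the appendices.

## 2 Definitions and notation

Throughout, $L=\log d$ and $d$ is sufficiently large. The letters $c,C$ denote positive absolute constants, and $o(1)$ refers to $d\to\infty$, uniformly in the other parameters. The standard Gaussian measure is $\gamma_d$. For a random vector, $\|X\|_2=(\mathbb E|X|^2)^{1/2}$.

### 2.1 Log-concave measures and entropy

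Let $W$ be $m$-strongly convex on $\mathbb R^d$ with minimizer $x^*$, and let $X\sim\mu_W$. The Poincaré inequality $\operatorname{Var}f(X)\le m^{-1}\mathbb E|\nabla f(X)|^2$ holds [14]. Integration by parts gives
$$\mathbb E\langle X-x^*,\nabla W(X)\rangle=d,\qquad\text{hence}\qquad\mathbb E|X-x^*|^2\le d/m.\tag{2.1}$$
If $\nabla W$ is $\kappa$-Lipschitz, it also gives $\mathbb E|\nabla W(X)|^2\le\kappa d$.

For a Brownian motion $B$ and an adapted process $u$, we have [15, Proposition 1]
$$\mathrm{KL}\Big(\operatorname{law}\big(B+\textstyle\int_0^\cdot u_\tau\,d\tau\big)\,\Big\|\,\operatorname{law}(B)\Big)\le\frac12\,\mathbb E\displaystyle\int|u_\tau|^2d\tau.\tag{2.2}$$

### 2.2 Derivatives and Hermite expansions

We write $\|D^jF\|$ for the usual norm of a derivative as a multilinear map. For $F\colon\mathbb R^d\to\mathbb R^d$, we also regard $D^jF(x)$ as a linear map from the Euclidean space $(\mathbb R^d)^{\otimes j}$ to $\mathbb R^d$. Its operator norm in this sense is $\|D^jF(x)\|_*$. Since the rank is at most $d$, we have $\|D^jF\|_{\rm HS}\le\sqrt d\,\|D^jF\|_*$.

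Let $\Pi_k$ be the orthogonal projection in $L^2(\gamma_d)$ onto polynomials of degree at most $k$. If $F_n$ denotes the Hermite component of degree $n$, then $\int\|D^jF\|_{\rm HS}^2d\gamma_d=\sum_nn(n-1)\cdots(n-j+1)\|F_n\|^2_{L^2(\gamma_d)}$. Hence
$$\|F-\Pi_kF\|_{L^2(\gamma_d)}\le(2/k)^{j/2}\sqrt d\,\sup_x\|D^jF(x)\|_*\qquad(k\ge2j).\tag{2.3}$$
For $j=1$ this applies to all Lipschitz maps.

## 3 ResNet-like architectures with drift layers

**Definition 3.1 (Network with drift layers).** A network $\Psi$ with $R$ drift layers consists of fully connected ReLU networks (FCNNs) $\phi_0,\dots,\phi_R$, applied in this order to a standard Gaussian vector $\omega$. Between consecutive FCNNs there is a *drift layer*
$$(u,x_1,\dots,x_Q)\mapsto(u,\nabla V(x_1),\dots,\nabla V(x_Q)).$$
The number $Q$ and the dimension of the skip connection $u$ may depend on the layer. The output lies in $\mathbb R^d$, and its law is $\mu^\Psi$. The network has *size at most $S$* if its neurons (inputs and outputs included) and nonzero parameters number at most $S$ in total, and all parameters are bounded by $2^S$.

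With the exact drift in its blocks, the $K$-step architecture of [1] is the case $R=K$, $Q=1$. Our lower bound covers a larger class.

**Definition 3.2 (Sampler with advice).** An $(S,R)$-sampler receives a string $\alpha\in\{0,1\}^S$ and a random seed. It makes at most $S$ queries to $(V,\nabla V)$ in $R$ rounds and then outputs a point. The queries of each round, and the output, are fixed measurable functions of $\alpha$, the seed and the answers from earlier rounds. The string $\alpha$ may depend on $V$, but not on the seed.

**Proposition 3.3.** *Let $S\ge d\ge d_0(\kappa)$. There is an $(S^5,R)$-sampler with the following property. For every $V\in\mathcal V_{d,\kappa}$ and every network with $R$ drift layers and size at most $S$, some advice string reproduces the output of the network to within $1/d$ with probability $1-o(1)$.*

The proof is in Appendix B.

## 4 Approximation of Langevin Monte Carlo with few drift layers

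Write $\mu_t=\mu_V*\mathcal N(0,tI)$. This measure has an accurate polynomial generator.

**Proposition 4.1.** *Let $V\in\mathcal V_{d,\kappa}$ and $1/d\le t\le1$. There are a $\sqrt2$-Lipschitz map $T$ and an integer $k\in[2/t,CL^2/t]$ such that*
$$\mathcal W_2(T_\sharp\gamma_d,\mu_t)\le Cd^{-2},\qquad\|T-\Pi_kT\|_{L^2(\gamma_d)}\le Cd^{-2}.$$

The learned part of our network takes $Z\sim\gamma_d$ and computes ReLU approximations $\hat Y$ of $\Pi_kT(Z)$ and $\hat G$ of $\Pi_k(\nabla V\circ T)(Z)$. The rest approximates LMC for the potential $V(x)+|x-\hat Y|^2/(2t)$.

Let $h=d^{-5}$ and $K=(\lceil3L\rceil+1)/h$, and let $\xi_1,\dots,\xi_K$ be independent standard Gaussian vectors. For $0\le r\le R$, set $X_0^r=\hat Y$ and
$$X^r_{i+1}=X^r_i-h\big(X_i^r-\hat Y+tG_i^r\big)+\sqrt{2th}\,\xi_{i+1},\qquad G_i^0=\hat G,\quad G_i^{r+1}=\nabla V(X_i^{r}).\tag{4.1}$$
The trajectory $X^r$ is linear in $(\hat Y,G^r,\xi)$. The output $X_K^R$ therefore needs only $R$ drift layers.

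**Theorem 4.2 (Upper bound).** *Let $V\in\mathcal V_{d,\kappa}$, $0\le R\le L$ and $1/d\le t\le1/(2\kappa)$. There is a network $\Psi$ with $R$ drift layers, at most $d^6$ drift evaluations and size at most $\exp(CL^3/t)$ such that*
$$\mathcal W_2(\mu^\Psi,\mu_V)\le C\sqrt{td}\,(\kappa t)^{R+1}+Cd^{-2},\qquad\mathrm{KL}(\mu^\Psi\|\mu_V)\le Cd\,(\kappa t)^{2R+2}+Cd^{-3}.$$

The proofs are in Appendices A.1 and A.2.

## 5 Lower bound for trained samplers

**Theorem 5.1 (Lower bound).** *Let $\kappa>1$, $S\ge d\ge d_0(\kappa)$ and $0\le R\le L$. Put $\beta=(L^7\log S)^{-1}$ and assume $\sqrt d\,\beta^{R+1}\ge L$. For every $(S,R)$-sampler there is $V\in\mathcal V_{d,\kappa}$ such that, for every advice string and every coupling of the output $X'$ with $X\sim\mu_V$,*
$$\mathbb P\big(|X-X'|\le\sqrt d\,\beta^{R+3/2}\big)<\tfrac12.$$

The hypothesis implies $\log S\le\sqrt d$. We now construct the hard potentials.

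### 5.1 Hidden directions

Set
$$q=\Big\lfloor\frac d{L^3}\Big\rfloor,\qquad n=\Big\lfloor\frac d{2R+2}\Big\rfloor,\qquad\rho=\frac{\sqrt q}{100L},\qquad\ell=\frac\rho{\sqrt{500\log S}},\qquad\delta=d^{-12}.$$
Then
$$n\ge\frac d{5L},\qquad1\le\ell\le\sqrt d,\qquad\frac{\beta d}{\ell^2}\le\frac C{L^2}.\tag{5.1}$$
Let $g_0,\dots,g_R\colon\mathbb R^q\to\mathbb R^n$ be random fields whose components are independent centered Gaussian fields with covariance $\exp(-|y-y'|^2/(2\ell^2))$.

These fields are analytic, so exact local information could be extrapolated to distant points. To prevent this, we rebuild them from noisy data on the point set
$$\Lambda=\delta\bigcup_{j=0}^q\Big(\mathbb Z^q+\frac j{q+1}(1,\dots,1)\Big).$$
Lemma A.2 provides a smooth partition of unity $(w_p)_{p\in\Lambda}$ with overlap at most $q+1$.

For $p\in\Lambda$ with $|p|\le4\sqrt d$, the *record* $\zeta_{i,p}$ of *level* $i$ lists all partial derivatives of order at most two of all components of $g_i$ at $p$. Each entry is perturbed by independent $\mathcal N(0,\delta^6)$ noise. Let $J_{i,p}$ be the $\mathbb R^n$-valued quadratic polynomial with these derivatives at $p$. For $|y|\le3\sqrt d$ define
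$$f_i(y)=n^{-1/2}\sum_pw_p(y)J_{i,p}(y),\qquad a_i(y)=f_i(y)/|f_i(y)|.$$
Put $a_i(y)=e_1$ if $f_i(y)=0$ or $|y|>3\sqrt d$.

**Proposition 5.2.** *The following event $\mathcal G$ has probability $1-o(1)$. All entries of all records are at most $d$ in absolute value, and on $\{|y|\le3\sqrt d\}$ we have $|f_i|\ge1/2$ and $\|D^ja_i\|\le C\ell^{-j}$ for $j=1,2$ and all $i$.*

### 5.2 The potential

Write $x=(y,z_0,\dots,z_R,z')$, where $y\in\mathbb R^q$, $z_i\in\mathbb R^n$, and $z'$ holds the remaining coordinates. Put
$$s_i(x)=\langle a_i(y),z_i\rangle\quad(0\le i\le R),\qquad A_i=\sqrt d\,\beta^{i+1}\quad(-1\le i\le R).$$
Fix three smooth functions on $\mathbb R$:

- $\chi$ equals $0$ on $(-\infty,\frac14]$ and $1$ on $[\frac12,\infty)$;
- $\vartheta$ has compact support, and $\vartheta(v)=v$ on $[-1,1]$;
- $\varsigma$ has compact support in $(\frac13,3)$ and equals $1$ on $[\frac12,2]$.

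With the convention $s_{-1}=A_{-1}$, define
$$u(s)=-\beta\sum_{i=0}^RA_{i-1}^2\,\chi\Big(\frac{s_{i-1}}{A_{i-1}}\Big)\vartheta\Big(\frac{s_i}{A_{i-1}}\Big),\qquad V(x)=\frac{|x|^2}2+\varsigma\Big(\frac{|x|}{\sqrt d}\Big)u(s(x)).\tag{5.2}$$
Call $x$ *$i$-open* if $|x|\le3\sqrt d$ and $s_i(x)\ge A_i/4$. On $\mathcal G$, term $i\ge1$ of the sum contributes nothing near $x$ unless $x$ is $(i-1)$-open.

**Proposition 5.3.** *For every realization of the records in $\mathcal G$, the following hold.*

1. *$V$ is smooth, $\nabla V(0)=0$, and $\|\nabla^2V-I\|\le C/L$ everywhere.*
2. *Suppose that $X\sim\mu_V$ and that $|X-X'|\le2\sqrt d\,\beta^{R+3/2}$ with probability at least $1/2$. Let $P\subset\mathbb R^q$ be a fixed set of at most $S^4$ points. Then, with probability at least $1/4$, the point $X'$ is $R$-open and its $y$-component has distance more than $2(R+1)\rho$ from $P$.*

An accurate sampler must therefore open the whole chain at places it has not seen before. The proofs are in Appendices A.3 and A.4.

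## 6 Conclusion

A network can learn many Langevin steps at once, and Theorem 1.2 gives the price up to logarithmic factors in the exponent. For a fixed number of drift layers, training lowers the cost in total variation from $\exp(d^{1-o(1)})$, the lower bound of [7], to $\exp(d^{1/(2R+2)+o(1)})$. No training procedure gives a smaller exponent.

These are worst-case expressivity statements at fixed condition number. They do not bound the cost of training, and special targets can be much cheaper. We have not optimized the logarithms. In particular, we leave open whether the number of drift layers needed at polynomial size is of order $\log d/\log\log d$, of order $\log d$, or in between.

## Appendix A Proofs of main results

### A.1 The polynomial generator

The first lemma is the standard iteration of the Poincaré inequality, applied to Appell polynomials.

**Lemma A.1.** *Let $\pi$ be $\lambda^{-1}$-strongly log-concave, and let $m(\theta)$ be the mean of the probability measure proportional to $e^{\langle\theta,x\rangle}\pi(dx)$. Then $\|D^jm(0)\|_*\le j!\,\lambda^{(j+1)/2}$ for $j\ge1$.*

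*Proof.* For a symmetric tensor $H$ of order $j\geq 0$, define
$$p_H(x)=\Big\langle H,\;D^j_\theta\big|_{\theta=0}\frac{e^{\langle\theta,x\rangle}}{\mathbb E_\pi e^{\langle\theta,X\rangle}}\Big\rangle.$$
For $j\ge1$ we have $\mathbb E_\pi p_H=0$ and $\partial_ap_H=j\,p_{H_a}$, where $H_a$ is obtained by fixing one index of $H$ to $a$. The Poincaré inequality gives $\|p_H\|_2^2\le\lambda j^2\sum_a\|p_{H_a}\|_2^2$. By induction, $\|p_H\|_2\le j!\lambda^{j/2}|H|$. For a unit vector $v$,
$$\langle v,D^jm(0)H\rangle=\operatorname{Cov}_\pi(\langle v,X\rangle,p_H(X))\le\sqrt\lambda\,\|p_H\|_2.$$
It suffices to test symmetric tensors, so the claim follows. ∎

*Proof of Proposition 4.1.* Let $Y_s=X+\sqrt sZ$, with $X\sim\mu_V$ and $Z\sim\gamma_d$ independent. Put
$$m_s(y)=\mathbb E[X\mid Y_s=y],\qquad M_s(x)=\sqrt{1+s}\;m_s(\sqrt{1+s}\,x).$$
The law of $X$ given $Y_s=y$ is $(1+1/s)$-strongly log-concave, and shifting $y$ by $v$ tilts it by $v/s$. Lemma A.1 with $\lambda=s/(1+s)$ gives
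$$\|D^jM_s\|_*\le j!\,s^{-(j-1)/2}\qquad(j\ge1).\tag{A.1}$$
Since $DM_s$ is a positive multiple of a covariance matrix, $0\preceq DM_s\preceq I$.

The score of $Y_s$ is $(m_s(y)-y)/s$. By the heat equation, the laws of $Y_s/\sqrt{1+s}$ solve the continuity equation with velocity $(x-M_s(x))/(2s(1+s))$. This field is smooth and uniformly Lipschitz for $s\in[t,\bar s]$, where $\bar s=d^5$. The laws are therefore transported by the backward flow
$$-\partial_sF_s=\frac{M_s(F_s)-F_s}{2s(1+s)},\qquad F_{\bar s}=\mathrm{id}.$$
Because $DM_s-I\preceq0$, the propagators of the linearized backward flow are contractions. In particular, $F_s$ is $1$-Lipschitz. By (2.1), $\|Y_{\bar s}/\sqrt{1+\bar s}-Z\|_2\le2d^{-2}$. Thus $T=\sqrt{1+t}\,F_t$ is $\sqrt2$-Lipschitz and satisfies the Wasserstein bound.

Let $c_j(s)=\sup_x\|D^jF_s(x)\|_*/j!$. Operator norms are submultiplicative under composition and tensor products, and symmetrization is a contraction. For $j\ge2$, the formulas of Faà di Bruno and Duhamel, together with (A.1), give
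$$c_j(s)\le\int_s^{\bar s}\sum_{l=2}^jr^{-(l-1)/2}\sum_{\substack{j_1+\dots+j_l=j\\ j_1,\dots,j_l\ge1}}c_{j_1}(r)\cdots c_{j_l}(r)\,\frac{dr}{2r}.$$
Define $n_1=1$ and $n_j=\sum_{l\ge2}\sum_{j_1+\dots+j_l=j}n_{j_1}\cdots n_{j_l}$. We have $c_1\le1$ and
$$\int_s^\infty r^{-(j-1)/2}\frac{dr}{2r}=\frac{s^{-(j-1)/2}}{j-1}.$$
Induction yields $c_j(s)\le n_js^{-(j-1)/2}$.

The partial sums $N_J=\sum_{j\le J}n_j6^{-j}$ satisfy $N_J\le\frac16+\sum_{l\ge2}N_{J-1}^l$. Hence $N_J\le\frac14$ for all $J$, and $n_j\le6^j$. Now (2.3) gives
$$\|F_t-\Pi_kF_t\|_{L^2(\gamma_d)}\le\sqrt d\,\Big(\frac{72j^2}{kt}\Big)^{j/2}.$$
For $j=\lceil3L\rceil$ and $k=\lceil72e^2j^2/t\rceil$, the right side is at most $d^{-5/2}$. ∎

### A.2 The upper bound

*Proof of Theorem 4.2.*

**The learned part.** Take $T$ and $k$ from Proposition 4.1. The map $\nabla V\circ T$ is $\sqrt2\kappa$-Lipschitz. By (2.3), its distance from $\Pi_k(\nabla V\circ T)$ is at most $C\kappa\sqrt{td}$.

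Since $\kappa\le d$, both $\Pi_kT$ and $\Pi_k(\nabla V\circ T)$ have norm at most $d^2$ in $L^2(\gamma_d)$. Lemma B.1 provides networks $\hat Y$ and $\hat G$ of size $d^{Ck}$ that approximate them within $d^{-2}$. The recursion (4.1) adds $d^{O(1)}$ to the size and uses $RK\le d^6$ drift evaluations. This proves the size bound.

Let $(X_0^*,Y)$ have the law of $(X,Y_t)$ from Appendix A.1. By the gluing lemma we can couple this pair to the input $Z$ of the learned part so that
$$\|Y-\hat Y\|_2\le Cd^{-2}.$$
Then $\|X_0^*-\hat Y\|_2\le C\sqrt{td}$. Using $\|\nabla V(X_0^*)\|_2\le\sqrt{\kappa d}$ and $\kappa t\le1/2$, we obtain
$$\|\hat G-\nabla V(\hat Y)\|_2\le C\kappa\sqrt{td},\qquad t\|\hat G\|_2\le C\sqrt{td}.\tag{A.2}$$

**The Picard iteration.** Solving (4.1) gives
$$X_i^r=\hat Y+\Xi_i-t\sum_{l<i}h(1-h)^{i-1-l}G_l^r.$$
Here $\Xi_i$ does not depend on $r$, we have $\|\Xi_i\|_2^2\le2td$, and the weights $h(1-h)^{i-1-l}$ sum to at most one.

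Put $\Delta_r=\max_i\|G_i^{r+1}-G_i^r\|_2$. By (A.2), $\Delta_0\le C\kappa\sqrt{td}$. The displayed formula gives $\Delta_r\le\kappa t\Delta_{r-1}$. Summing the geometric series, we get
$$t\Delta_R\le C\sqrt{td}\,(\kappa t)^{R+1},\qquad t\|G_i^R\|_2+\|X_i^R-\hat Y\|_2\le C\sqrt{td}.\tag{A.3}$$

**The Wasserstein error.** Write $\sqrt h\,\xi_{i+1}=B_{(i+1)h}-B_{ih}$ for a Brownian motion $B$ independent of $(Z,Y,X_0^*)$. Let $b(x)=-(x-Y+t\nabla V(x))$ and
$$dX_\tau^*=b(X_\tau^*)\,d\tau+\sqrt{2t}\,dB_\tau.\tag{A.4}$$
The law of $X_0^*$ given $Y$ is invariant for (A.4), so $X_\tau^*\sim\mu_V$ for every $\tau$. The drift $b$ is $2$-Lipschitz and satisfies $\langle b(x)-b(x'),x-x'\rangle\le-|x-x'|^2$.

For $ih\le\tau\le(i+1)h$, interpolate the last iterate by
$$\bar X_\tau=X_i^R-(\tau-ih)(X_i^R-\hat Y+tG_i^R)+\sqrt{2t}\,(B_\tau-B_{ih}).$$
By (A.3), $\|\bar X_\tau-X_i^R\|_2\le C\sqrt{htd}\le Cd^{-2}$. The process $\bar X$ solves (A.4) with the additional adapted drift
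$$e_\tau=(\bar X_\tau-X_i^R)+(\hat Y-Y)+t\big(\nabla V(\bar X_\tau)-G_i^R\big).$$
Set $\eta=\sqrt{td}\,(\kappa t)^{R+1}+d^{-2}$. Then $\|e_\tau\|_2\le C\eta$ by (A.3). The difference $E_\tau=\bar X_\tau-X_\tau^*$ satisfies
$$|E_\tau|\le e^{-\tau}|E_0|+\int_0^\tau e^{-(\tau-v)}|e_v|\,dv.$$
With $\bar\tau=Kh\ge3L+1$, it follows that $\|E_\tau\|_2\le C\eta$ on $[\bar\tau-1,\bar\tau]$. Taking $\tau=\bar\tau$ proves the Wasserstein bound.

**The relative entropy.** Let $\tilde X_\tau=X_\tau^*+(\tau-\bar\tau+1)_+E_\tau$. This process starts at $X_0^*$ and ends at $X_K^R$. It solves (A.4) with an additional adapted drift $\tilde e$ that vanishes before $\bar\tau-1$. Since $|\dot E_\tau|\le2|E_\tau|+|e_\tau|$, we have $|\tilde e_\tau|\le5|E_\tau|+|e_\tau|$.

Given $(Z,Y,X_0^*)$, the points $\tilde X_{\bar\tau}$ and $X^*_{\bar\tau}$ are the same measurable function of $B+(2t)^{-1/2}\int\tilde e$ and of $B$, respectively. By (2.2), data processing and convexity of relative entropy, $\mathrm{KL}(\mu^\Psi\|\mu_V)\le C\eta^2/t$. This is the claim, since $t\ge1/d$. ∎

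### A.3 Properties of the hard potentials

**Lemma A.2 (Partition of unity).** *There is a smooth, locally finite partition of unity $(w_p)_{p\in\Lambda}$ with the following properties. The support of $w_p$ lies in $p+(-\delta/2,\delta/2)^q$. Every point belongs to at most $q+1$ supports. Finally, $\|D^jw_p\|\le C(d^3/\delta)^j$ for $j\le2$.*

*Proof.* We use the familiar device of shifted grids. Take a smooth $\varphi\colon\mathbb R\to[0,1]$ with compact support in $(-\frac12,\frac12)$, equal to one for $|v|\le\frac12-\frac1{2(q+1)}$, and with $|\varphi^{(j)}|\le Cq^j$ for $j\le2$. Put $\psi_p(y)=\prod_l\varphi((y_l-p_l)/\delta)$. Within each of the $q+1$ grids the supports are disjoint.

Each coordinate of $y$ is closer than $\delta/(2q+2)$ to a cell boundary for at most one grid. There are only $q$ coordinates, so some grid contains a point $p$ with $\psi_p(y)=1$. Thus $\sum_p\psi_p\ge1$. Set $w_p=\psi_p/\sum_{p'}\psi_{p'}$. The derivative bounds follow from $\|D^j\psi_p\|\le C(q^{3/2}/\delta)^j$ and the quotient rule. ∎

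*Proof of Proposition 5.2.* Put $\bar g_i=n^{-1/2}g_i$ and work on the ball $\{|y|\le4\sqrt d\}$.

We start with a crude bound. Each partial derivative of order at most four of a component of $g_i$ is a Gaussian process. As $\ell\ge1$, it has variance at most $C$ and increments of standard deviation at most $C|y-y'|$. By Sudakov–Fernique comparison with a linear process, its expected supremum norm is at most $Cd$. There are at most $d^5$ such processes. By Markov's inequality, they are all bounded by $d^7$ with probability $1-o(1)$.

For fixed $y$, a fixed unit vector $v$ and $j\le3$, the vector $\partial_v^j\bar g_i(y)$ has independent centered Gaussian entries of variance $(2j-1)!!\,\ell^{-2j}/n$. Except with probability $Ce^{-cn}$, we therefore have $|\partial_v^j\bar g_i(y)|\le C\ell^{-j}$ and $|\bar g_i(y)|\ge7/8$.

A net of mesh $d^{-C}$ in $(y,v)$ has $e^{O(qL)}=e^{o(n)}$ points. Take a union bound over the net and over $i$, extend by the crude bound, and polarize. With probability $1-o(1)$ we get, on the whole ball,
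$$|\bar g_i|\ge\tfrac34,\qquad\|D^j\bar g_i\|\le C\ell^{-j}\quad(0\le j\le3).\tag{A.5}$$

There are $e^{O(dL)}$ noise variables. With probability $1-o(1)$ they are all at most $d\delta^3$ in absolute value. Together with (A.5), this bounds every entry of every record by $C\sqrt n+1\le d$.

On the support of $w_p$, Taylor's theorem gives $\|D^j(n^{-1/2}J_{i,p}-\bar g_i)\|\le Cd^3\delta^{3-j}$ for $j\le2$. By Lemma A.2 and the product rule,
$$\|D^j(f_i-\bar g_i)\|\le Cd^{10}\delta=Cd^{-2}\qquad(j\le2,\ |y|\le3\sqrt d).$$
Since $\ell^2\le d$, we obtain $|f_i|\ge1/2$ and $\|D^jf_i\|\le C\ell^{-j}$. The chain rule gives the bounds for $a_i$. ∎

*Proof of Proposition 5.3.* (1) On $\{|x|\le3\sqrt d\}$, the bounds defining $\mathcal G$ and $\ell\le\sqrt d$ give
$$|\nabla s_i|\le C\sqrt d/\ell,\qquad\|\nabla^2s_i\|\le C\sqrt d/\ell^2.\tag{A.6}$$
Each summand of $u$ depends on at most two variables. Its derivatives of order $0$, $1$ and $2$ are bounded by $C\beta d$, $C\beta\sqrt d$ and $C\beta$. Hence $U=u\circ s$ satisfies
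$$|U|\le CL\beta d,\qquad|\nabla U|\le CL\beta d/\ell,\qquad\|\nabla^2U\|\le CL\beta d/\ell^2.$$
The derivative of order $j\le2$ of the radial cutoff is $O(d^{-j/2})$. By (5.1), $\|\nabla^2V-I\|\le CL\beta d/\ell^2\le C/L$. Near the origin, $V(x)=|x|^2/2$.

(2) Let $\bar\mu\propto\exp(-|x|^2/2-u(s(x)))$. For fixed $y$, rotate each $z_i$ so that $a_i(y)$ becomes the first basis vector. This shows that, under $\bar\mu$:

- $y$ has law $\gamma_q$;
- $s=(s_0,\dots,s_R)$ has potential $|s|^2/2+u(s)$;
- $|x|^2-|s|^2$ is chi-squared with $d-R-1$ degrees of freedom.

The potential of $s$ is $\frac12$-strongly convex. Near $s^*=(A_0,\dots,A_R)$ we have $u(s)=-\sum_iA_is_i$, so $s^*$ is its minimizer. By (2.1), $\mathbb E|s-s^*|^2\le4L$. Since $A_R\ge L$, we get $\bar\mu(s_R\ge A_R/2)=1-o(1)$. Since $|s^*|^2=o(d)$, the shell $\mathcal A=\{\frac12\sqrt d\le|x|\le2\sqrt d\}$ has $\bar\mu$-measure $1-o(1)$.

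Under $\mu_V$, part (1) and (2.1) give $\mathbb E|X|^2=(1+o(1))d$, and the Poincaré inequality gives $\operatorname{Var}|X|\le2$. So $\mu_V(\mathcal A)=1-o(1)$ as well. The two densities are proportional on $\mathcal A$, and therefore $\mathrm{TV}(\mu_V,\bar\mu)=o(1)$.

A ball of radius $\sqrt q/4$ has $\gamma_q$-measure at most $(\sqrt e/4)^q\le2^{-q}$, and $S^42^{-q}=o(1)$. With probability $1-o(1)$, the point $X$ thus satisfies
$$X\in\mathcal A,\qquad s_R(X)\ge A_R/2,\qquad\operatorname{dist}(y,P)>\sqrt q/4.$$
Suppose that in addition $|X-X'|\le2\sqrt d\,\beta^{R+3/2}=2A_R\sqrt\beta$. This quantity is at most $\sqrt q/8$. Hence $|X'|\le3\sqrt d$, and the $y$-component of $X'$ is farther than $\sqrt q/8\ge2(R+1)\rho$ from $P$. By (A.6) and (5.1),
$$s_R(X')\ge A_R\Big(\frac12-C\sqrt{\beta d/\ell^2}\Big)\ge\frac{A_R}4.$$
All of this happens with probability at least $1/2-o(1)\ge1/4$. ∎

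### A.4 The lower bound

*Proof of Theorem 5.1.* Let $\theta=\min\{\frac12,\frac{\kappa-1}{\kappa+1}\}$. On $\mathcal G$ and for $d\ge d_0(\kappa)$, the function $V(\cdot/\sqrt{1-\theta})$ belongs to $\mathcal V_{d,\kappa}$. Suppose the theorem fails. Undoing this dilation, we obtain an $(S,R)$-sampler with the following property:

$(\ast)$ For every realization $\zeta\in\mathcal G$ of the records, some advice string makes the output satisfy the hypothesis of Proposition 5.3(2).

**A simulation.** Fix an advice string $\alpha$, and draw the records at random. We simulate $S$ runs one after another, with advice $\alpha$ and independent seeds. Records are read only as described below.

A point $x$ *touches* $p\in\Lambda$ if $|x|\le3\sqrt d$ and $y\in\operatorname{supp}w_p$. In that case $|y-p|\le1$. The value and gradient of (5.2) at $x$ depend only on the records at the points it touches. Where the formula is not differentiable, which can happen only outside $\mathcal G$, we answer with zero.

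At the start of a run, let $P$ be the set of points touched by the queries and outputs of earlier runs. We regard the output as a point of round $R+1$. A point of round $r$ is *far* if $\operatorname{dist}(y,P)>2r\rho$, and *near* otherwise.

- For a near query, read the records of all levels at the touched points and answer according to (5.2).
- For a far query of round $r$, read only levels $0,\dots,r-1$ at the touched points. Answer according to (5.2) with the terms $i\ge r$ deleted.
- At the end of the run, read all levels at all points touched by its queries and its output.

A far query of round $r$ is *lucky* if it is $i$-open for some $i$ with $r-1\le i\le R-1$. A far output is *lucky* if it is $R$-open.

On $\mathcal G$, the deleted terms vanish in a neighborhood of any far query that is not lucky. By induction over the rounds, a simulated run without lucky queries coincides with the true run that has the same seed.

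Let $\mathcal B_j$ be the event that some round of run $j$ contains a lucky point, and that all entries read before that round are at most $d$ in absolute value. This event is determined by the history, meaning the seeds and the entries read, up to the end of run $j$.

**Luck is rare.** Condition on the history before round $r$ of run $j$, and assume that all entries read so far are at most $d$ in absolute value. Fix a far point $x$ of this round with $|x|\le3\sqrt d$, and a level $i\ge r-1$.

Far queries from earlier rounds of this run have read only levels up to $r-2$. Every record of level $i$ read so far therefore lies within $2(r-1)\rho+1$ of $P$. It follows that each such record is at distance at least $\rho$ from every point touched by $x$.

The records form a finite Gaussian vector, and the next entries to be read are always determined by the history. The conditional law of the other entries is thus given by the usual Gaussian regression formulas. Different levels and different components are independent, and all components of one level have been read at the same points. Hence the $n$ coordinates of $\sqrt n f_i(y)$ are conditionally independent Gaussians with a common variance.

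The noise at the touched points is independent of everything read. The common variance is therefore at least
$$\delta^6\sum_pw_p(y)^2\ge\frac{\delta^6}{q+1}\ge S^{-74}.$$

We next bound the conditional mean of one coordinate. This coordinate is a linear combination of entries at the touched points, with coefficients of total absolute value at most $d^2$. Entries at distinct points $p,p'$ have covariance at most
$$C\big(1+|p-p'|/\ell\big)^4e^{-|p-p'|^2/(2\ell^2)}\le Ce^{-|p-p'|^2/(4\ell^2)}$$
in absolute value. For $|p-p'|\ge\rho$ this is at most $CS^{-125}$.

At most $S^6$ entries of the given level and component have been read. Their covariance matrix dominates $\delta^6I$. The conditional mean is thus bounded in absolute value by
$$\delta^{-6}\cdot S^6\cdot Cd^2S^{-125}\cdot d\le CS^{-44}.$$

Consequently, $f_i(y)$ is conditionally distributed as a positive multiple of $G+m$, where $G\sim\gamma_n$ and $|m|\le1$. Except with probability $e^{-cn}$, we have $|G|-1\ge\sqrt n/2$. In that case
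$$s_i(x)\le6\sqrt{d/n}\,(|N|+1)\le14\sqrt L\,(|N|+1),$$
where $N$ is the standard normal component of $G$ along $z_i$. So $x$ is $i$-open with conditional probability at most
$$e^{-cn}+2e^{-cA_i^2/L}.$$

For $i\le R-1$ we have $A_i\ge A_R/\beta\ge L\log S$, and this probability is at most $S^{-3}$. For the output we have $A_R\ge L$, and it is $o(1)$. A union bound over the queries, their levels and the output gives
$$\mathbb P(\mathcal B_j\mid\text{history before run }j)\le SL\cdot S^{-3}+o(1)\le\tfrac1{32}.$$
Put $H_\alpha(\zeta)=\mathbb P(\mathcal B_1\cap\dots\cap\mathcal B_S\mid\zeta)$. We have shown that
$$\mathbb EH_\alpha\le32^{-S}\qquad\text{for every }\alpha.\tag{A.7}$$

**Accurate sampling requires luck.** Fix $\zeta\in\mathcal G$ and the advice string $\alpha$ supplied by $(\ast)$. Condition on the seeds of the first $j-1$ runs. This fixes $P$, and $|P|\le S(S+1)(q+1)\le S^4$.

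By Proposition 5.3(2), the true run with the $j$-th seed has a far, $R$-open output with probability at least $1/4$. When this happens, either the simulated run has a lucky query, or it coincides with the true run and its output is lucky. All entries are bounded by $d$ on $\mathcal G$, so $\mathcal B_j$ occurs in both cases. Hence $H_\alpha(\zeta)\ge4^{-S}$.

It follows that $\sum_\alpha H_\alpha\ge4^{-S}$ on $\mathcal G$. Taking expectations and using (A.7) gives
$$\tfrac12\,4^{-S}\le2^S\,32^{-S}=16^{-S},$$
which is false. ∎

### A.5 The main result

*Proof of Theorem 1.2.* Put $k_*=(d/\varepsilon^2)^{1/(2R+3)}$. The assumed range of $\varepsilon$ is equivalent to $1\le k_*\le d^{1/(2R+2)}$. For the total variation statement, take $\varepsilon=d^{-1/(4R+4)}$, so that $k_*=d^{1/(2R+2)}$.

For the upper bounds, apply Theorem 4.2 with $t=1/(C_1\kappa k_*)$, where $C_1$ is a large absolute constant. This choice is admissible for $d\ge d_0(\kappa)$, because $k_*\le\sqrt d$. The Wasserstein error is at most $CC_1^{-3/2}\varepsilon+Cd^{-2}\le\varepsilon$. If $k_*=d^{1/(2R+2)}$, the relative entropy is at most $CC_1^{-2}+Cd^{-3}\le1/8$, and Pinsker's inequality gives total variation error at most $1/4$. The logarithm of the size is at most $C\kappa L^3k_*\le L^4k_*$.

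For the lower bounds, suppose that size $S_0$ suffices. Then $S_0\ge d$. Put $S=S_0^5$. In either metric, the output of the network can be coupled to the target so that they are within $2\varepsilon$ with probability at least $3/4$. By Proposition 3.3, a single $(S,R)$-sampler with suitable advice is then within $3\varepsilon$ with probability at least $1/2$, for every $V\in\mathcal V_{d,\kappa}$.

If $\log S\le k_*/L^8$, then $\beta\ge L/k_*$, and so
$$\sqrt d\,\beta^{R+1}\ge L,\qquad\sqrt d\,\beta^{R+3/2}\ge L^{3/2}\varepsilon\ge3\varepsilon.$$
This contradicts Theorem 5.1. Hence $\log S_0\ge k_*/(5L^8)\ge k_*/L^9$. ∎

*Proof of Corollary 1.3.* For fixed $R$ and large $d$, size $\exp(d^a)$ suffices if $1/(2R+3)<a$ and does not suffice if $1/(2R+3)>a$. This gives (1). For $R\le L$, size $\exp(L^a)$ suffices if $2R+3\ge L/((a-4)\log L)$ and does not suffice if $2R+3<L/((a+9)\log L)$. This gives (2). ∎

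## Appendix B Standard results for FCNNs

Emulation of polynomials in Gaussian space is well known, see [16]. A crude version is enough here.

**Lemma B.1.** *Let $1\le k\le d^2$, and let $p\colon\mathbb R^d\to\mathbb R^d$ be a polynomial of degree at most $k$ with $\|p\|_{L^2(\gamma_d)}\le d^2$. Some FCNN of size at most $d^{Ck}$ approximates $p$ within $d^{-2}$ in $L^2(\gamma_d)$.*

*Proof.* Expanding the Hermite polynomials shows that the number of monomials of $p$, and the sum of the absolute values of their coefficients, are at most $d^{Ck}$. Each monomial has norm at most $d^{Ck}$ in $L^4(\gamma_d)$.

Clip every input to $[-d^2,d^2]$, which ReLUs do exactly. By Hölder's inequality, this changes $p$ in $L^2(\gamma_d)$ by at most $d^{Ck}(2de^{-d^4/2})^{1/4}=o(d^{-2})$.

After rescaling, each monomial is a product of at most $k$ numbers in $[-1,1]$. By [17, Proposition 3], multiplication on $[-2,2]^2$ is approximated within $\eta$ by a ReLU network with $O(\log(1/\eta))$ weights, and the weights of that construction are bounded. Chain at most $k$ copies with $\eta=d^{-C'k}$ for a large constant $C'$. Each rescaled monomial then has error at most $k\eta$. Adding the monomials proves the claim. Values are carried between layers by $v=\max(v,0)-\max(-v,0)$, at polynomial cost. ∎

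*Proof of Proposition 3.3.* Round each parameter towards zero to a multiple of $2^{-S^3}$. The architecture and the rounded parameters fit into $S^5$ bits. The sampler decodes them and evaluates the network, using one round for each drift layer.

There are at most $S$ affine maps, whose matrices and biases have norm at most $S2^S$. The nonlinear layers fix the origin and are $\kappa$-Lipschitz. Put $M=2\kappa S2^S$. Every intermediate vector has norm at most $M^S(1+|\omega|)$, and the error made in one affine map is amplified by at most $M^S$. The output therefore changes by at most
$$2S^2M^{2S}2^{-S^3}(1+|\omega|)\le2^{-S}(1+|\omega|).$$
Since $\mathbb E|\omega|\le\sqrt S$ and $S\ge d$, Markov's inequality completes the proof. ∎
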